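# THE EXACT PRICE OF DEPENDENT HEAVY-TAILED ERRORS IN MODEL SELECTION FOR β-MIXING REGRESSION

Claude

*Autonomous unpublished manuscript*

We determine how much mixing and how many moments penalized least squares needs in regression with dependent errors. The models are dyadic piecewise polynomials on $[0,1]$. The assumptions are those of Baraud, Comte and Viennet (2001a): a design density bounded above and below, each error independent of its own design point, a bounded long-run variance, a moment of order $p$, and β-mixing coefficients $O(q^{-\theta})$. When $2/p+1/\theta<1$, we find the exact order of the worst-case remainder in their oracle inequality. For models of dimension up to $n/\ln^3n$, the remainder is $O(1/n)$ if and only if $4/p+2/\theta\le1$. The known sufficient condition was $6/p+12/\theta<1$, for smaller models. For bounded regression functions, the median of the dimensions selected on a fixed number of segments restores an oracle inequality whenever $2/p+1/\theta<1$. When $2/p+1/\theta>1$, no estimator satisfies one with constants growing at most quadratically in the sup-norm of the regression function.

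*AMS subject classifications.* Primary 62G08; secondary 62M10, 62C20.

*Key words and phrases.* Model selection, least squares, oracle inequality, absolute regularity, heavy tails, lower bound.

## 1. Introduction

Suppose that we observe $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f(X_i)+\varepsilon_i,$$
where the sequence $(X_i,\varepsilon_i)$ is stationary, and that $f$ is to be recovered on $A=[0,1]$. A standard method fits $f$ by least squares on each space $S_m$ of a collection. It then keeps the fit $\tilde f$ that minimizes the residual sum of squares plus a penalty proportional to the dimension $D_m$. Baraud, Comte and Viennet (2001a), henceforth BCV, showed that this penalized least-squares estimator (PLSE) tolerates dependence. It satisfies the oracle inequality
$$\mathbb E\|f-\tilde f\|_n^2\le C\inf_m\Big[\|f-f_m\|_\mu^2+\frac{D_m}n\Big]+\frac Rn,\tag{1.1}$$
where $\mu$ is the law of $X_i$, $f_m$ is the projection of $f$ on $S_m$ and $\|\cdot\|_n$ is the empirical norm.

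Their Theorem 2 allows the errors themselves to be dependent. If the errors have a moment of order $p$ and the mixing coefficients are $O(q^{-\theta})$, it gives a bounded $R$ provided that
$$6/p+12/\theta<1\qquad\text{and}\qquad \bar D:=\max_mD_m\lesssim n^{1-3/\theta}/\ln n.\tag{1.2}$$
Our aim is to find how far these conditions can be weakened, first for the PLSE and then for arbitrary estimators.

To see what can go wrong, take $f=0$. Suppose that the design stays at one point for $\ell$ consecutive steps while the error keeps the value $a$. For a histogram with $D\le n/\ell$ bins, this burst lowers the residual sum of squares by about $\ell^2a^2D/n$, whereas the penalty is of order $D$. The procedure therefore overfits once $\ell a$ is a large multiple of $\sqrt n$. The assumptions allow the process to spend a fraction $\ell^{-\theta}\wedge a^{-p}$ of its time in such bursts. Put
$$\lambda=\theta\Big(1-\frac2p\Big),\qquad L=n^{p/(2(p+\theta))}.$$
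The critical bursts have $\ell\approx L$ and $a\approx L^{\theta/p}$. When $\lambda>1$, a sample contains one with probability about $L^{1-\lambda}$. This suggests that $R$ cannot be smaller than
$$R_n=\min(\bar D,\,n/L)\,L^{1-\lambda}.\tag{1.3}$$

We prove that, for dyadic piecewise polynomials and $\lambda>1$, the best possible $R$ has exactly the order $1+R_n$. We also locate the corresponding limit for arbitrary estimators. For $\bar D$ of order $n/\ln^3n$, and in the sense made precise in Sections 3 and 5, the outcome depends on a single index.

| $2/p+1/\theta$ | The PLSE has an oracle inequality | Some estimator has one |
|---|---|---|
| at most $1/2$ | yes | yes |
| strictly between $1/2$ and $1$ | no | yes |
| larger than $1$ | no | no |

For example, with eight moments BCV require $\theta>48$. The PLSE needs exactly $\theta\ge4$, and a modified selection rule works for $\theta>4/3$.

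For independent errors and a fixed design, a moment of order larger than four is enough for these collections (Baraud, 2000). Under mixing, Baraud, Comte and Viennet (2001b) treat sub-Gaussian errors, while Lerasle (2011) and Asin and Johannes (2016) give sufficient mixing rates for adaptive density or regression estimation. Caron, Dedecker and Michel (2020) and Caron Parte, Dedecker and Michel (2026) study the form of the penalty when the errors are dependent. Ziemann et al. (2023) analyse least squares in a single model. We know of no earlier necessary condition in the framework of Theorem 2 of BCV, nor of a sufficient one weaker than (1.2) under arithmetic mixing.

Several of our ingredients are classical. The inequality $2/p+1/\theta<1$ is Ibragimov's (1962) condition for the central limit theorem. Long sojourns have been used to test its sharpness, for instance by Doukhan, Massart and Rio (1994). The factor $L^{1-\lambda}$ is the polynomial term, at level $\sqrt n$, of the Fuk–Nagaev inequality of Rio (2017, Chapter 6). We use Berbee's (1979) coupling on long and short blocks as BCV do, and we localize covariances as Viennet (1997) does. The modified rule follows the median-of-means principle; see Nemirovsky and Yudin (1983) and, for mixing data, Lerasle and Oliveira (2011).

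The main new difficulty lies in the fine models. In this range the empirical and theoretical norms need not be equivalent on them, and the proof of BCV rests on that equivalence. We control instead the noise carried by the cells where equivalence fails. We also exploit the fact that least squares divides by the observed counts, which produces the cap $n/L$ in (1.3).

Section 2 gives the procedure and the assumptions, and Section 3 two applications. The main result is in Section 4, and Section 5 deals with other estimators. Sections 6 to 10 contain the proofs.

## 2. The estimation procedure and the assumptions

Fix an integer $r\ge1$. The *cells* of level $m$ are the $2^m$ dyadic intervals of $A$. The space $S_m$ consists of the functions that vanish outside $A$ and are polynomials of degree less than $r$ on each cell, so that $D_m=r2^m$. The collection is indexed by $0\le m\le m(n)$, and we always assume that
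$$\bar D=D_{m(n)}\le n/\ln n.$$

Observations outside $A$ do not affect the fits. We therefore write $f$ for $f\mathbf 1_A$, which is assumed to belong to $\mathbb L^2(\mu)$. We set $\|v\|_n^2=n^{-1}\sum_iv^2(X_i)$, and $f_m$ is the $\mathbb L^2(\mu)$-projection of $f$ on $S_m$. Let $\hat f_m$ minimize $\gamma_n(v)=n^{-1}\sum_i(Y_i-v(X_i))^2$ over $S_m$. The PLSE is $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat f_m)+\mathrm{pen}(m)$.

Fix $p>2$, positive numbers $\theta,M,\vartheta$, and $0<h_0\le1\le h_1$. We denote by $\mathcal P$ the set of laws of stationary sequences $(X_i,\varepsilon_i)_{i\in\mathbb Z}$ that satisfy the following assumptions.

**(H$_X$)** On $A$, the law $\mu$ has a density with values in $[h_0,h_1]$.

**(H$_p$)** Each $\varepsilon_i$ is centered and independent of $X_i$, and $\mathbb E|\varepsilon_i|^p\le M$.

**(H$_\theta$)** The β-mixing coefficients of the sequence satisfy $\beta_q\le Mq^{-\theta}$ for all $q\ge1$.

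**(H$_\vartheta$)** For all $q\ge1$ and $v\in\mathbb L^2(\mu)$, $\ \mathbb E\big(\sum_{i=1}^q\varepsilon_iv(X_i)\big)^2\le\vartheta q\|v\|_\mu^2$.

**Comments.** These are the assumptions on the data in Theorem 2 of BCV, with arithmetic mixing. The two sequences are not required to be independent of each other. For i.i.d. errors independent of the past and present design, as in autoregression, (H$_\vartheta$) holds with $\vartheta=\mathrm{Var}(\varepsilon_1)$. Note that $\lambda>1$ is equivalent to $2/p+1/\theta<1$.

Constants $C,c$, and those hidden in $\lesssim$, depend only on $r$, the parameters of $\mathcal P$ and the tuning constants of the procedure.

## 3. Examples

In this section $\bar D$ is of order $n/\ln^3n$, as in Section 3.1 of BCV, and $\mathrm{pen}(m)=x^3\vartheta D_m/n$ for some $x>1$.

### 3.1. The range of validity of the oracle inequality

**Proposition 1.** *If $4/p+2/\theta\le1$, then (1.1) holds for all $n$, all $f$ and all laws in $\mathcal P$, with constants $C$ and $R$ that depend on none of them. If $4/p+2/\theta>1$, there is a single law in $\mathcal P$ under which $n\,\mathbb E\|\tilde f\|_n^2\to\infty$ for $f=0$, so that (1.1) fails.*

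In particular, any $p>4$ suffices under geometric mixing. Propositions 1 and 3 of BCV ask for $p>6$.

### 3.2. Besov balls

Let $0<\alpha<r$, and let $\mathcal B$ be a ball of the Besov space $\mathcal B_{\alpha,2,\infty}([0,1])$ centered at zero. Set
$$\zeta=\frac{\theta(p-2)}{2(p+\theta)}.$$

**Proposition 2.** *If $\lambda>1$, then for large $n$, with constants that also depend on $\mathcal B$,*
$$c\,n^{-\zeta}\le\sup_{\mathcal P}\,\sup_{f\in\mathcal B}\mathbb E\|f-\tilde f\|_n^2\le C\big(n^{-2\alpha/(2\alpha+1)}+n^{-\zeta}\big).$$
*Hence the PLSE attains the rate $n^{-2\alpha/(2\alpha+1)}$ uniformly over $\mathcal P$ if and only if $2\alpha/(2\alpha+1)\le\zeta$.*

## 4. The main result

**Theorem 1.** *Assume that $\lambda>1$ and that $\mathrm{pen}(m)\ge x^3\vartheta D_m/n$ for some $x>1$. For every law in $\mathcal P$ and every $f$,*
$$\mathbb E\|f-\tilde f\|_n^2\le\Big(\frac{x+1}{x-1}\Big)^2\inf_m\big[\|f-f_m\|_\mu^2+2\,\mathrm{pen}(m)\big]+C\,\frac{1+R_n}n,$$
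*where $R_n$ is given by (1.3).*

**Theorem 2.** *Assume that $\lambda>1$ and that $0\le\mathrm{pen}(m)\le\kappa D_m/n$ for some $\kappa\ge1$. Let $f=0$. For every large $n$ there is a law in $\mathcal P$ under which*
$$\mathbb E\|\tilde f\|_n^2\ge c\,R_n/n.$$
*There is also a single law in $\mathcal P$ under which $\mathbb E\|\tilde f\|_n^2\ge c\,R_n/(n\ln^2n)$ for all large $n$.*

**Comments.**

1. The two bounds match without a logarithmic factor, for every admissible $\bar D$. Enlarging the constant in the penalty does not change the order of the remainder.
2. Without the cap $n/L$ in (1.3), the exponent of the remainder for $\bar D$ close to $n$ would vanish on the curve $4/p+3/\theta=1$. The true boundary is $4/p+2/\theta=1$.
3. Theorem 1 does not require $f$ to be bounded. On the other hand, BCV allow more general collections and multivariate designs, which we do not treat.
4. Theorem 1 applies to i.i.d. errors, but the examples behind Theorem 2 have dependent errors. We do not claim that the condition on $\theta$ is necessary for i.i.d. errors.

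## 5. Extension to other estimators

Let $K\le n$ be odd. Cut $\{1,\dots,n\}$ into $K$ consecutive segments $T_j$ whose lengths differ by at most one. Let $\hat m_j$ be the index selected by the PLSE on $T_j$ alone, with penalty $x^3\vartheta D_m/|T_j|$ and $x>1$. Let $\check m$ be the median of the $\hat m_j$, and let $\check f=\hat f_{\check m}$ be the fit computed from the whole sample.

**Theorem 3.** *Assume that $\lambda>1$ and that $K$ is fixed and larger than some $K_0(p,\theta)$. For every law in $\mathcal P$ and every bounded $f$,*
$$\mathbb E\|f-\check f\|_n^2\le C\inf_m\Big[\|f-f_m\|_\mu^2+\frac{D_m}n+\|f\|_\infty^2\Big(\frac{D_m}n\Big)^\theta\Big].$$

Since $\theta>1$ here, the right-hand side is at most $C\,\mathcal O_n(f)$, where
$$\mathcal O_n(f)=\inf_m\big[\|f-f_m\|_\mu^2+(1+\|f\|_\infty^2)D_m/n\big].$$

**Theorem 4.** *Assume that $\lambda<1$ and $2^{m(n)}\ge n^{1-\lambda}$. For every estimator $\hat f$, there are a bounded $f$ and a law in $\mathcal P$, with i.i.d. uniform design, such that*
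$$\mathbb E\|f-\hat f\|_n^2\ge c\,n^{\min(\lambda,1-\lambda)}\,\mathcal O_n(f).$$

**Comments.** The bound of BCV depends on $\|f\|_\infty$ through a term $\|f\|_\infty^2/n$, so it is also at most $C\,\mathcal O_n(f)$. Theorem 4 thus rules out any extension of that bound to $\lambda<1$, whatever the estimator. Its proof uses functions whose sup-norm grows with $n$, so it does not cover classes with a fixed known bound on $f$. The case $\lambda=1$ is left open for arbitrary estimators.

## 6. Proof of the propositions of Section 3

For large $n$ we have $\bar D\ge n/L$, so that $R_n=nL^{-\lambda}=n^{1-\zeta}$. Moreover $\zeta\ge1$ if and only if $4/p+2/\theta\le1$. When $\lambda>1$, Proposition 1 therefore follows from Theorems 1 and 2. When $\lambda\le1$, increase $p$ and $\theta$ until $2/p+1/\theta=3/4$. After decreasing $M$, the new class is contained in $\mathcal P$, and Theorem 2 applies to it.

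For $f\in\mathcal B$ we have $\|f-f_m\|_\mu^2\lesssim D_m^{-2\alpha}$ (DeVore and Lorentz, 1993). Taking $D_m$ of order $n^{1/(2\alpha+1)}$ in Theorem 1 gives the upper bound of Proposition 2. The lower bound is Theorem 2, since $0\in\mathcal B$. □

## 7. Proofs of Theorems 1 and 2

Let $\chi_m$ be the Euclidean norm of the projection of $(\varepsilon_i)_{i\le n}$ on $\{(v(X_i))_{i\le n}:v\in S_m\}$, and set
$$\Delta=\max_m\,(\chi_m^2-x\vartheta D_m)_+.$$

### 7.1. Proof of Theorem 1

The first claim adapts Claim 3 of BCV.

**Claim 1.** *For every $m$,*
$$\frac{x-1}{x+1}\|f-\tilde f\|_n^2+\frac{x-1}x\,\mathrm{pen}(\hat m)\le\frac{x+1}{x-1}\|f-f_m\|_n^2+2\,\mathrm{pen}(m)+\frac{x\Delta}n.$$

*Proof.* The definition of $\hat m$ and the fact that $\tilde f-f_m\in S_{m\vee\hat m}$ give
$$\|f-\tilde f\|_n^2+\mathrm{pen}(\hat m)\le\|f-f_m\|_n^2+\mathrm{pen}(m)+x^{-1}\|\tilde f-f_m\|_n^2+x\chi^2_{m\vee\hat m}/n.$$
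The last term is at most $x^{-1}(\mathrm{pen}(m)+\mathrm{pen}(\hat m))+x\Delta/n$. It remains to use
$$\|\tilde f-f_m\|_n^2\le\frac{2x}{x+1}\|f-\tilde f\|_n^2+\frac{2x}{x-1}\|f-f_m\|_n^2.\qquad\square$$

The next result is proved in Section 8.

**Proposition 3.** *Let $\lambda>1$ and $x>1$. There is a constant $u_0$ such that, whenever $n\ge u_0\bar D$,*
$$\mathbb E(\chi_m^2-x\vartheta D_m)_+\lesssim D_m^{-1}+D_mL^{1-\lambda}\quad\text{for all }m,\qquad\mathbb E\Delta\lesssim1+R_n.$$

Theorem 1 follows for $\ln n\ge u_0$ by taking expectations in Claim 1. For smaller $n$, use $\Delta\le\sum_i\varepsilon_i^2$. □

### 7.2. Proof of Theorem 2

Let $c_0=\min(M,\vartheta,1/2)/2$, and let $w_\ell$, $\ell=2,4,8,\dots$, be nonnegative weights with sum at most one.

Independently for each time $i$ and each such $\ell$, a *burst* of length $\ell$ starts at $i$ with probability $\pi_\ell=c_0w_\ell\ell^{-\theta-1}$. It covers the times $i,\dots,i+\ell-1$ and has amplitude $a_\ell=\ell^{\theta/p}$. In addition, a burst of length one and amplitude $a_1=\sqrt{c_0}$ starts at every time. Each burst receives a uniform location in $[0,1]$ and a fair sign, all independent.

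Almost surely, each time $i$ is covered by finitely many bursts. The longest one *governs* $i$, ties being resolved in favor of the latest start. We let $X_i$ be its location and $\varepsilon_i$ its signed amplitude.

**Claim 2.** *This process belongs to $\mathcal P$.*

*Proof.* It is stationary. Given the starts and signs of all bursts, $X_i$ is uniform. Hence $X_i$ is uniform and independent of the symmetric variable $\varepsilon_i$. A given time is covered by a burst of length $\ell\ge2$ with probability at most $\ell\pi_\ell$, so
$$\mathbb E|\varepsilon_i|^p\le c_0+\sum_\ell\ell\pi_\ell a_\ell^p\le2c_0.$$
Distinct bursts have independent signs, and a burst of length $\ell$ governs at most $\ell$ times. Therefore
$$\mathbb E\Big(\sum_{i=1}^q\varepsilon_iv(X_i)\Big)^2\le q\|v\|_\mu^2\Big(c_0+\sum_\ell\ell^2\pi_\ell a_\ell^2\Big)=c_0q\|v\|_\mu^2\Big(1+\sum_\ell w_\ell\ell^{1-\lambda}\Big)\le2c_0q\|v\|_\mu^2.$$
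Finally, rebuild the process from time $q$ on using only the bursts that start after time $0$. The result is independent of the past up to time $0$. It differs from the original with probability at most $\sum_{\ell>q}\ell\pi_\ell\le c_0q^{-\theta}$. Thus $\beta_q\le2c_0q^{-\theta}$. □

Let $\ell$ now be the smallest power of two with $(\ell a_\ell)^2\ge6\kappa rn$. Then $L\le\ell\lesssim L$, and $\ell\le n/2$ for large $n$.

**Claim 3.** *If $f=0$, then $n\,\mathbb E\|\tilde f\|_n^2\ge c\,w_\ell R_n$.*

*Proof.* We have $nL^{-\theta-1}=L^{1-\lambda}\le1$. The expected number of bursts of length at least $\ell$ that meet $\{1,\dots,n\}$ is therefore at most $c_0(n\ell^{-\theta-1}+\ell^{-\theta})\le1/2$. Let $E$ be the event that there is exactly one such burst, that its length is $\ell$ and that it lies inside the sample. Summing over its starting time gives $\mathbb P(E)\ge n\pi_\ell/4$.

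Let $m\le m(n)$ be the largest level with $2^m\le n/\ell$, and let $Q$ be the cell of this level that contains the location of the burst. Given $E$, Markov's inequality shows that at most $2n2^{-m}$ other design points lie in $Q$ with probability at least $1/2$. Given all starts and locations, the sum of their errors is symmetric and independent of the sign of the burst. Since $\mathbf 1_Q\in S_m$, with probability at least $1/4$ given $E$ we have
$$\chi_m^2\ge\frac{(\ell a_\ell)^2}{\ell+2n2^{-m}}\ge2\kappa D_m.$$
For $f=0$, the index $\hat m$ maximizes $\chi_{m'}^2-n\,\mathrm{pen}(m')$ over $m'$. On the event just described, it follows that $n\|\tilde f\|_n^2=\chi^2_{\hat m}\ge\kappa D_m$. Consequently
$$n\,\mathbb E\|\tilde f\|_n^2\ge\kappa D_m\,n\pi_\ell/16\ge c\,w_\ell\min(\bar D,n/L)\,L^{1-\lambda}.\qquad\square$$

The first assertion of Theorem 2 follows by putting all the weight on $\ell$. The second follows by taking $w_{2^j}=1/(2j^2)$. □

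## 8. Proof of Proposition 3

Choose $\eta\in(0,1/10]$ so small that
$$\frac{(1+\eta)(1+8\eta)^2}{1-3\eta}+\eta\le x.$$
Fix $m$ and write $D=D_m$ and $u=n/D\ge u_0$. We take $u_0$ as large as needed, which also makes $n$ large.

**Step 1. Regular cells.** Cut each cell $Q$ into $J$ equal subcells. By (H$_X$) and the equivalence of norms on polynomials, $J$ can be fixed independently of $m$ with the following property. For $v\in S_m$, the oscillation of $v^2$ on each subcell of $Q$ is at most $\eta\,\mu(Q)^{-1}\int_Qv^2d\mu$.

For a set $I$ of indices and a subcell $s$, put
$$N_s(I)=\#\{i\in I:X_i\in s\},\qquad z_s=\frac{N_s(I)}{|I|\mu(s)}.$$
We call $Q$ *regular for $I$* if $|z_s-1|\le2\eta$ for all its subcells. In that case, for all $v\in S_m$,
$$(1-3\eta)|I|\int_Qv^2d\mu\le\sum_{i\in I,\,X_i\in Q}v^2(X_i)\le2|I|\int_Qv^2d\mu.\tag{8.1}$$

For $z\ge0$, let $y=(|z-1|-\eta)_+$, and set $g(z)=y^2$ if $y\le1$ and $g(z)=2y-1$ otherwise. The function $g$ is convex and differentiable, and
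$$|g'|\le2,\qquad z\le3+g(z),\qquad(1+z)g'(z)^2\le16g(z).\tag{8.2}$$
Define
$$\Xi(I)=|I|\sum_s\mu(s)g(z_s).$$
By convexity, $\Xi$ is subadditive over disjoint unions. Moving one design point changes it by at most $4$. An irregular cell $Q$ contributes at least $c|I|\mu(Q)$ to $\Xi(I)$. Together with (8.2), this shows that the union $A_I$ of the irregular cells satisfies
$$|I|\mu(A_I)+\#\{i\in I:X_i\in A_I\}\lesssim\Xi(I).\tag{8.3}$$

The following bound is proved in Section 9.

**Proposition 4.** *Let $c_1>0$, and let $I\subset\{1,\dots,n\}$ be deterministic with $|I|\ge c_1n$. If $u$ is large enough, then $\mathbb E\,\Xi(I)\le Cnu^{-\theta}$, where $C$ also depends on $c_1$ and $\eta$.*

**Step 2. Coupling and truncation.** Berbee's lemma states that a random element $V'$ has, on an enlarged space, a copy that is independent of a given σ-field $\mathcal A$ and differs from $V'$ with probability $\beta(\mathcal A,\sigma(V'))$.

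We first record a consequence. Suppose that the vector $V$ depends on the process up to time $i$ and on an independent randomization. Suppose that $V'$ is centered and depends on the process from time $i+j$ on. Subtracting the copy of $V'$ and applying Hölder's inequality gives, in trace norm,
$$\|\mathbb E\,VV'^{\top}\|_{\rm tr}\lesssim(1+j)^{-\lambda}\|V\|_p\|V'\|_p.\tag{8.4}$$

Let $t=L^{\theta/p}$ and $q=\lfloor c_2L\rfloor$, where $c_2\le1$ is fixed in Step 4. We shall use the identities
$$Lt=\sqrt n,\qquad t^{2-p}=t^2L^{-\theta}=L^{-\lambda}.$$
Cut time into periods of length $q$, and each period into a long block followed by a short block of length $\lceil\eta^2q\rceil$. The last period may be incomplete. Let $I_1$ and $I_2$ be the unions of the long and of the short blocks. Both have size of order $n$, and $|I_2|\le4\eta^2n$.

Within each of the two families, apply Berbee's lemma to the blocks in turn, as in Viennet (1997, Proposition 5.1). This gives variables $(X_i^*,\varepsilon_i^*)$ with the following properties. Each starred block has the law of the original one. It is independent of the earlier blocks of its family, starred or not. It depends only on the process up to the end of the block and on an independent randomization. It differs from the original block with probability $O(L^{-\theta})$. Hence the number $U$ of modified observations satisfies $\mathbb EU\lesssim nL^{-\theta}$.

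Let $e_i$ be the variable $\varepsilon_i\mathbf 1_{|\varepsilon_i|\le t}$ minus its mean, and define $e_i^*$ likewise. Then
$$|e_i|\le2t,\qquad\|e_i\|_p\lesssim1,\qquad\mathbb E(\varepsilon_i-e_i)^2\lesssim L^{-\lambda}.$$
Let $\phi$ be the vector formed by an $\mathbb L^2(\mu)$-orthonormal basis of $S_m$. It satisfies $|\phi|^2\le rD/h_0$. Put
$$\nu=\sum_i\varepsilon_i\phi(X_i),\qquad\nu^*=\sum_ie_i^*\phi(X_i^*).$$
All the summands are centered, by (H$_p$). We claim that
$$\mathbb E|\nu-\nu^*|^2\lesssim nDL^{1-\lambda}.\tag{8.5}$$

It is enough to treat one family. The differences $d_i=\varepsilon_i\phi(X_i)-e_i^*\phi(X_i^*)$ satisfy $\mathbb E|d_i|^2\lesssim DL^{-\lambda}$ and $\|d_i\|_p\lesssim\sqrt D$. The pairs with $|i-i'|\le2q$ therefore contribute $O(nDL^{1-\lambda})$. If $i'-i>2q$, the starred part of $d_{i'}$ is independent of $d_i$, and (8.4) gives $|\mathbb E\langle d_i,d_{i'}\rangle|\lesssim D(i'-i-q)^{-\lambda}$. Summing proves (8.5), since $\lambda>1$.

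**Step 3. Moments of the block sums.** For a block $B$, let $\xi_B=\sum_{i\in B}e_i^*\phi(X_i^*)$. Minkowski's inequality gives
$$\mathbb E\Big|\sum_{i\in B}(\varepsilon_i-e_i)\phi(X_i)\Big|^2\lesssim|B|\,DL^{1-\lambda}.$$
Combining this with (H$_\vartheta$), we obtain for the blocks of the family $I_k$, $k=1,2$,
$$\Big(\sum_B\mathbb E|\xi_B|^2\Big)^{1/2}\le\sqrt{\vartheta|I_k|D}+C\sqrt{nDL^{1-\lambda}},\qquad\sup_{|w|=1}\sum_B\mathbb E\langle\xi_B,w\rangle^2\lesssim n+nDL^{1-\lambda}.\tag{8.6}$$

Set $\lambda'=\lambda\wedge2$ and $\delta=(\lambda'-1)p/(2(p+\theta))$. Then $0<\delta<1/2$ and $L^{1-\lambda}\le L^{1-\lambda'}=n^{-\delta}$. We show that
$$\sum_B\mathbb E|\xi_B|^4\lesssim(nD)^2n^{-\delta}.\tag{8.7}$$

Expand $|\xi_B|^4$ into products of four vectors $e_i\phi(X_i)$, with ordered indices $i_1\le\dots\le i_4$. There are $O(q(1+j)^2)$ quadruples whose largest gap equals $j$. For such a quadruple, replace the variables after that gap by a Berbee copy. Bounding two factors by $Ct\sqrt D$ and the other two in $\mathbb L^p$, we see that the expectation changes by $O(t^2D^2(1+j)^{-\lambda})$.

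The new expectation vanishes if the gap is the first or the last one. If it is the middle one, (8.4) bounds the new expectation by $CD^2(1+i_2-i_1)^{-\lambda}(1+i_4-i_3)^{-\lambda}$. Hence
$$\mathbb E|\xi_B|^4\lesssim D^2(q^2+t^2q^{4-\lambda'}).$$
There are $O(n/q)$ blocks and $qt\le\sqrt n$, so (8.7) follows.

**Step 4. Concentration of $\nu^*$.** We prove that
$$\mathbb E\big(|\nu^*|^2/n-(1+8\eta)^2\vartheta D\big)_+\lesssim1/D.\tag{8.8}$$

Consider one family $I_k$, and call a block *large* if $|\xi_B|>n^{-\delta/8}\sqrt{nD}$. By (8.7), the expected number of large blocks is $O(n^{-\delta/2})$. By independence, there are fewer than $k_0=\lceil8/\delta\rceil$ of them, except with probability $O(n^{-4})$.

Every block satisfies $|\xi_B|\le2c_2\sqrt{r/h_0}\,\sqrt{nD}$. We fix $c_2$ so small that $k_0$ blocks contribute at most $\eta\sqrt{\vartheta nD}$ together. This choice is not circular, because $k_0$ depends only on $p$ and $\theta$.

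Let $S$ be the sum of the vectors $\xi_B\mathbf 1_{B\text{ not large}}$, each centered at its mean. Since $\mathbb E\xi_B=0$, the total centering is $O(n^{-\delta/2}\sqrt{nD})$. We use the form of Talagrand's inequality due to Klein and Rio (2005). For a sum $S$ of independent centered vectors of norm at most $b$, with $\sigma^2=\sup_{|w|=1}\mathbb E\langle S,w\rangle^2$, it gives
$$\mathbb P(|S|\ge\mathbb E|S|+z)\le\exp\Big(-\frac{z^2}{2\sigma^2+4b\,\mathbb E|S|+3bz}\Big).$$
Truncation and centering do not increase the second moments in (8.6). With $b=2n^{-\delta/8}\sqrt{nD}$ and $z=\eta\sqrt{\vartheta nD}$, the right-hand side is therefore at most $\exp(-c\min(D,n^{\delta/8}))$. It follows that
$$\Big|\sum_B\xi_B\Big|\le\sqrt{\vartheta|I_k|D}+3\eta\sqrt{\vartheta nD},$$
except with probability $O(e^{-cD}+n^{-4})$.

Adding the two families gives $|\nu^*|\le(1+8\eta)\sqrt{\vartheta nD}$ outside an event whose probability has the same order. Independence within each family, (8.6) and (8.7) give $\mathbb E|\nu^*|^4\lesssim(nD)^2$. The Cauchy–Schwarz inequality now yields (8.8).

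**Step 5. Coarse models, $u\ge L$.** In this step and the next, regularity refers to $I=\{1,\dots,n\}$, and $\tau=u^{\theta/p}$.

The statistic $\chi_m^2$ is a sum over cells. By (8.1), the regular cells contribute at most $|\nu|^2/((1-3\eta)n)$. The other cells contribute at most the sum of the squared errors they contain. By (8.3), this is at most
$$\sum_i\varepsilon_i^2\mathbf 1_{|\varepsilon_i|>\tau}+C\tau^2\,\Xi(I).$$
By (H$_p$) and Proposition 4, its expectation is $O(nu^{-\lambda})$, and $nu^{-\lambda}=Du^{1-\lambda}\le DL^{1-\lambda}$. Using $|\nu|^2\le(1+\eta)|\nu^*|^2+(1+\eta^{-1})|\nu-\nu^*|^2$ with (8.5) and (8.8), we get
$$\mathbb E(\chi_m^2-x\vartheta D)_+\lesssim1/D+DL^{1-\lambda}.\tag{8.9}$$

**Step 6. Fine models, $u<L$.** Now $\tau\le t$. Let $\chi_m(e)$ be defined like $\chi_m$, with $e_i$ in place of $\varepsilon_i$. Since a projection is a contraction,
$$\chi_m^2\le(1+\eta)\chi_m^2(e)+C\sum_i(\varepsilon_i-e_i)^2.$$

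Let $v$ be the least-squares fit of the $e_i$ on the regular cells, extended by zero. On such a cell, (8.1) gives $\int_Qv^2d\mu\lesssim t^2\mu(Q)$. Hence $\|v\|_\infty\lesssim t$, and each modified observation changes $\sum_ie_iv(X_i)$ by $O(t^2)$. The contribution of the regular cells to $\chi_m^2(e)$ is thus
$$2\sum_ie_iv(X_i)-\sum_iv^2(X_i)\le2\sum_ie_i^*v(X_i^*)-(1-3\eta)n\|v\|_\mu^2+Ct^2U\le\frac{|\nu^*|^2}{(1-3\eta)n}+Ct^2U.$$

We bound the contribution of the irregular cells as in Step 5, split it between $I_1$ and $I_2$ by subadditivity, and pass to the starred variables at a cost $Ct^2U$. This gives
$$\chi_m^2\le\frac{1+\eta}{1-3\eta}\,\frac{|\nu^*|^2}n+C_1(Z_1+Z_2+Z_3+Z_4)+\Gamma,\tag{8.10}$$
where, for $k=1,2$,
$$Z_k=\sum_{i\in I_k}e_i^{*2}\mathbf 1_{|e_i^*|>\tau},\qquad Z_{k+2}=\tau^2\,\Xi^*(I_k),\qquad\Gamma=C\Big(t^2U+\sum_i(\varepsilon_i-e_i)^2\Big).$$
Here $\Xi^*$ is computed from the starred design. The variable $\Gamma$ does not depend on $m$, and $\mathbb E\Gamma\lesssim nL^{-\lambda}$.

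Let $Z$ be any of $Z_1,\dots,Z_4$. It is a nonnegative function of independent blocks. By (H$_p$), Proposition 4 and the bound $\mathbb EU\lesssim nu^{-\theta}$,
$$\mathbb EZ\lesssim nu^{-\lambda}=Du^{1-\lambda}.$$
Let $Z^{(B)}$ be obtained by replacing block $B$ by an independent copy $B'$. Put $V^+=\sum_B\mathbb E'(Z-Z^{(B)})_+^2$, where $\mathbb E'$ integrates over the copies. We claim that
$$V^+\le bZ,\qquad b=32Lt^2=32n/L.\tag{8.11}$$

For $Z_1$ and $Z_2$ this holds because each block contributes a number between $0$ and $4qt^2$. For $\Xi^*$, convexity and the Cauchy–Schwarz inequality give, with starred counts,
$$(\Xi^*-\Xi^{*(B)})_+^2\le\Big(\sum_sg'(z_s)\big(N_s(B)-N_s(B')\big)\Big)^2\le2q\sum_sg'(z_s)^2\big(N_s(B)+N_s(B')\big).$$
After integrating over $B'$ and summing over $B$, the right-hand side becomes $2q|I_k|\sum_s\mu(s)(1+z_s)g'(z_s)^2$. By (8.2) this is at most $32q\,\Xi^*$, which proves (8.11).

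Theorem 2 of Boucheron et al. (2005) states that $\mathbb E(Z-\mathbb EZ)_+^{2j}\le C_j\,\mathbb E(V^+)^j$ for $j\ge1$. Since $b\lesssim D$ and $\mathbb EZ\lesssim D$, an induction over $j=1,2,4,\dots$ gives $\mathbb EZ^j\lesssim D^{j-1}\mathbb EZ$. Hence
$$\mathbb E(Z-\mathbb EZ)_+^{2j}\lesssim b^jD^{j-1}\mathbb EZ.$$
Put $\eta'=\eta\vartheta/(4C_1)$. For $u_0$ large we have $\mathbb EZ\le\eta'D/2$. Choosing a power of two $j\ge\lambda+1$, we find
$$\mathbb E(Z-\eta'D)_+\lesssim(b/D)^j\,\mathbb EZ\lesssim(u/L)^j\,nu^{-\lambda}\le nL^{-\lambda}\,u/L.$$
With (8.8) and (8.10), this yields
$$\mathbb E(\chi_m^2-x\vartheta D-\Gamma)_+\lesssim1/D+nL^{-\lambda}\,u/L.\tag{8.12}$$

Since $nL^{-\lambda}\le DL^{1-\lambda}$ for fine models, (8.9) and (8.12) give the first assertion of Proposition 3. For the second, sum the geometric series (8.9) over $D\le\min(\bar D,n/L)$. If $\bar D>n/L$, add the geometric series (8.12) over $u<L$, and add $\mathbb E\Gamma$ once. The total is $O(1+R_n)$. □

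## 9. Proof of Proposition 4

Both $n\mu(s)$ and $y_s=\eta|I|\mu(s)/2$ are of order $u$. Fix an integer $k>\theta$, and let $j=\lfloor c_3u\rfloor$, with $c_3$ so small that $y_s\ge kj$ for all $s$. Cut time into intervals of length $j$. By Berbee's lemma, make the odd intervals independent, and likewise the even ones. This changes $\mathbb E\,\Xi(I)$ by at most $4n\beta_j\lesssim nu^{-\theta}$.

We have $g(z)\le2|z-1|\mathbf 1_{|z-1|>\eta}$. It is therefore enough to bound, for each parity,
$$\sum_s\mathbb E\,|S_s|\mathbf 1_{|S_s|>y_s},$$
where $S_s$ is the centered number of coupled design points in $s$ whose index lies in $I$ and in an interval of that parity.

The variable $S_s$ is a sum of independent terms bounded by $j$. Its variance satisfies
$$v_s\le2n\mu(s)\sum_{l=0}^{j-1}b_{l,s},\qquad b_{l,s}=\big|\mathbb P(X_l\in s\mid X_0\in s)-\mu(s)\big|\le1.$$
Moreover $\sum_s\mu(s)b_{l,s}\le2\beta_l$, with the convention $\beta_0=1$.

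Bennett's inequality gives $\mathbb P(|S_s|\ge z)\le2(ev_s/(jz))^{z/j}$. Put $\omega_s=ev_s/(jy_s)$, so that $\omega_s\lesssim j^{-1}\sum_{l<j}b_{l,s}$. If $\omega_s\le1/2$, integrating the tail gives
$$\mathbb E\,|S_s|\mathbf 1_{|S_s|>y_s}\lesssim n\mu(s)\,\omega_s^k.$$
If $\omega_s>1/2$, the same bound follows from $\mathbb E|S_s|\le2n\mu(s)$.

For numbers $b_l\in[0,1]$, telescoping shows that $(\sum_lb_l)^k\le k\sum_l(l+1)^{k-1}b_l$. Hence
$$n\sum_s\mu(s)\,\omega_s^k\lesssim nj^{-k}\sum_{l<j}(l+1)^{k-1}\beta_l\lesssim nj^{-\theta}\lesssim nu^{-\theta}.\qquad\square$$

## 10. Proofs of Theorems 3 and 4

### 10.1. Proof of Theorem 3

Take $K_0=4\theta/\delta$, with $\delta$ as in Step 3, and write $F=\|f\|_\infty$. By Pythagoras' theorem,
$$\|f-\check f\|_n^2=\inf_{v\in S_{\check m}}\|f-v\|_n^2+\chi^2_{\check m}/n\le F^2+n^{-1}\sum_i\varepsilon_i^2.\tag{10.1}$$
We may therefore assume that $n$ is large.

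Fix $m$ and put $\rho=\|f-f_m\|_\mu^2+D_m/n$. Denote by $\|\cdot\|_{(j)}$ and $\tilde f_j$ the empirical norm and the PLSE on $T_j$. Let $\Delta_j'$ and $\Delta_j''$ be the analogues of $\Delta$ on $T_j$, with the maximum restricted to dimensions at most $n^\delta$ and larger than $n^\delta$ respectively.

Proposition 3 gives $\mathbb E\Delta_j'\lesssim1$. Applied with some $x'\in(1,x)$, together with Markov's inequality at each level, it also gives $\mathbb P(\Delta_j''>0)\lesssim n^{-\delta}\ln n$. If $\Delta_j''=0$, Claim 1 shows that
$$\|f-\tilde f_j\|_{(j)}^2+D_{\hat m_j}/n\le W_j:=C\big(\|f-f_m\|_{(j)}^2+D_m/n+\Delta_j'/n\big),$$
and $\mathbb EW_j\lesssim\rho$.

Call a segment *good* if $\Delta_j''=0$ and $W_j\le n^\delta\rho$. Each segment is bad with probability $O(n^{-\delta}\ln n)$. Let $\Omega$ be the event that most segments are good. Outside $\Omega$, at least $K/4$ segments of the same parity are bad. Therefore
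$$\mathbb P(\Omega^c)\lesssim(n^{-\delta}\ln n)^{K/4}+\beta_{\lfloor n/K\rfloor}\lesssim n^{-\theta}.$$
By (10.1) and Hölder's inequality, $\Omega^c$ contributes $O(F^2n^{-\theta}+n^{-\lambda})$ to the risk, which is within the stated bound.

On $\Omega$, some good segment has $\hat m_j\ge\check m$. Thus $D_{\check m}/n\le\min(\sum_jW_j,\,n^\delta\rho)$, and Proposition 3 gives
$$\mathbb E\,\chi^2_{\check m}\mathbf 1_\Omega\lesssim n\rho+\sum_{m':\,D_{m'}\le n^{1+\delta}\rho}\big(D_{m'}^{-1}+D_{m'}n^{-\delta}\big)\lesssim n\rho.$$

It remains to bound the infimum in (10.1) on $\Omega$. If $\check m\ge m$, it is at most $\|f-f_m\|_n^2$. Suppose that $\check m<m$, and choose a good segment with $\hat m_j\le\check m$, so that $\tilde f_j\in S_{\check m}$.

Let $G$ be the union of the cells of level $m$ that are regular for the whole sample and for every segment. Put
$$H=\mu(A\setminus G)+n^{-1}\#\{i:X_i\in A\setminus G\}.$$
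By (8.1), (8.3) and Proposition 4, $\mathbb EH\lesssim(D_m/n)^\theta$.

Define $v\in S_{\check m}$ on each cell $Q$ of level $\check m$ as follows. If $G$ fills at least half of $Q$, let $v$ be the polynomial that best approximates $f_m$ in $\mathbb L^2(Q\cap G,\mu)$. Otherwise let $v=0$ on $Q$. By Remez's inequality, the sup-norm of a polynomial of degree less than $r$ on an interval is at most a constant times its root mean square on any subset filling half of that interval. Hence $\|f_m\|_\infty\lesssim F$ and $\|v\|_\infty\lesssim F$.

Using (8.1) for the whole sample, then the definition of $v$, then (8.1) for $T_j$, we get
$$\|f_m-v\|_n^2\lesssim\|(f_m-v)\mathbf 1_G\|_\mu^2+F^2H\lesssim\|(f_m-\tilde f_j)\mathbf 1_G\|_\mu^2+F^2H\lesssim W_j+F^2H.$$
On $\Omega$, the infimum in (10.1) is therefore at most $C(\|f-f_m\|_n^2+\sum_jW_j+F^2H)$. Taking expectations completes the proof. □

### 10.2. Proof of Theorem 4

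Let $m$ be the smallest level with $2^m\ge n^{1-\lambda}$, and let $t=n^{\theta/p}$. For a vector $\omega$ of signs indexed by the cells of level $m$, put $f_\omega=t\sum_Q\omega_Q\mathbf 1_Q$. Let the $X_i$ be i.i.d. and uniform on $[0,1]$. Let the $\xi_i$ be i.i.d., independent of the design and equal to $\pm\sqrt{c_0}$ with equal probabilities, where $c_0$ is small.

Denote by $P_1$ the law with errors $\varepsilon_i=\xi_i$, which belongs to $\mathcal P$. To define a second law $P_0$, let a burst of length $2n$ start independently at each time with probability $c_0n^{-\theta-1}$. Each burst carries its own uniformly distributed $\omega$. If time $i$ is covered, set $\varepsilon_i=\xi_i+f_\omega(X_i)$, using the latest burst. Otherwise set $\varepsilon_i=\xi_i$.

We check that $P_0\in\mathcal P$ for $c_0$ small. For each fixed point $z$, the variable $f_\omega(z)$ equals $\pm t$ with equal probabilities. So $\varepsilon_i$ is centered and independent of $X_i$. A time is covered with probability at most $2c_0n^{-\theta}$, which gives $\mathbb E|\varepsilon_i|^p\lesssim c_0$.

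The argument of Claim 2 gives $\beta_q\le4c_0n^{-\theta}$ for $q<2n$, and $\beta_q=0$ for $q\ge2n$. For $0<|i-i'|<2n$,
$$0\le\mathbb E\,\varepsilon_i\varepsilon_{i'}v(X_i)v(X_{i'})\le2c_0n^{-\theta}t^2\sum_Q\Big(\int_Qv\Big)^2\le2c_0n^{-\lambda}2^{-m}\|v\|_\mu^2\le\frac{2c_0}n\|v\|_\mu^2.$$
This expectation vanishes for $|i-i'|\ge2n$. Thus (H$_\vartheta$) holds with a constant $O(c_0)$.

Now let $\hat f$ be any estimator. Suppose first that, for some $\omega$, its risk at $f_\omega$ under $P_1$ exceeds $t^2/4$. Since $\mathcal O_n(f_\omega)\lesssim t^2n^{-\lambda}$, the conclusion holds with the factor $n^\lambda$.

Otherwise, since $\|f_\omega\|_n=t$, for every $\omega$ we have under $(P_1,f_\omega)$
$$\mathbb E\|\hat f\|_n^2\ge t^2/2-\mathbb E\|\hat f-f_\omega\|_n^2\ge t^2/4.$$
Under $P_0$, with probability at least $cn^{-\theta}$, a burst starts in $\{1-n,\dots,1\}$ and none starts in $\{2,\dots,n\}$. Given this event, the data generated with $f=0$ are distributed as the uniform mixture over $\omega$ of the data generated under $(P_1,f_\omega)$. The risk at $f=0$ under $P_0$ is therefore at least $cn^{-\theta}t^2/4=cn^{-\lambda}/4$. Since $\mathcal O_n(0)=r/n$, the conclusion holds with the factor $n^{1-\lambda}$. □

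## REFERENCES

ASIN, N. and JOHANNES, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467–493.

BARAUD, Y., COMTE, F. and VIENNET, G. (2001a). Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* **29**, 839–875.

BARAUD, Y., COMTE, F. and VIENNET, G. (2001b). Model selection for (auto-)regression with dependent data. *ESAIM Probab. Statist.* **5**, 33–49.

BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514–560.

CARON, E., DEDECKER, J. and MICHEL, B. (2020). Gaussian linear model selection in a dependent context. arXiv:2005.01058.

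CARON PARTE, E., DEDECKER, J. and MICHEL, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation.* Springer.

DOUKHAN, P., MASSART, P. and RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

IBRAGIMOV, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

LERASLE, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **39**, 1852–1877.

LERASLE, M. and OLIVEIRA, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

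RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

VIENNET, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467–492.

ZIEMANN, I., TU, S., PAPPAS, G. J. and MATNI, N. (2023). The noise level in linear regression with dependent data. arXiv:2305.11165.
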